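# Permuted Data for Provably Near-Optimal Communication in Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits are needed to find an approximately stationary point of an average of $N$ smooth nonconvex losses in $d$ variables, when the losses are shuffled once and dealt to $n$ workers, $m=N/n$ to each. For the progress of one gradient step, MARINA sends about $d/\sqrt n$ numbers per worker. The permutation compressors of Szlendak et al. (2021) lower this to at best $d/n$, provided that the Hessian variance is small. In high dimension, however, the Hessian variance can be large for every split of the data. In this paper we i) construct a *lossless* compression scheme, with which the workers reproduce exactly the iterates of a centralized method that never sees the split, ii) deduce that $\tilde O(1+d/\sqrt N)$ bits per worker and $\tilde O(1+d/\sqrt m)$ broadcast bits per gradient step suffice on average, in every dimension and without any similarity assumption, and iii) prove that in high dimension both rates are optimal, up to logarithmic factors, among all randomized first-order protocols, whatever their local steps and message encodings.

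## 1 Introduction

The usual way to prepare a dataset for distributed training is to shuffle it and cut it into shards. Each shard then resembles the whole dataset, so workers with large shards should have little to tell each other. For general high-dimensional nonconvex models, the theory of communication compression has not confirmed this: its guarantees do not improve with the size of the shards. We determine how much communication a single shuffle saves.

### 1.1 The problem and assumptions

We consider the problem

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1N\sum_{j=1}^N\phi_j(x)=\frac1n\sum_{i=1}^nf_i(x)\Big],\qquad f_i:=\frac1m\sum_{j\in S_i}\phi_j ,\tag{1}$$

where $n\ge2$, $N=nm$, and the shards $S_1,\dots,S_n$ partition $[N]$ into sets of size $m$. Worker $i$ can evaluate only the losses in $S_i$. The workers send messages to a server, and the server broadcasts to the workers. All parties share a random seed and know the starting point $x^0$ and the constants below.

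**Assumption 1.** The gradient of $f$ is $L_-$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.

**Assumption 2.** The gradient of each $\phi_j$ is $L$-Lipschitz. In particular, one may take $L_-\le L$.

**Assumption 3.** The partition $(S_1,\dots,S_n)$ is uniformly random. It is drawn once, after the losses are fixed.

The losses need not resemble each other, and no data point ever moves. Assumption 3 also covers workers that hold i.i.d. samples, by conditioning on the pooled sample.

The goal is a point $\hat x$ with $\|\nabla f(\hat x)\|^2\le\varepsilon$, where $0<\varepsilon\le L_-\Delta$. The notation $\tilde O$ hides powers of logarithms of the parameters and of the inverse failure probability.

### 1.2 A brief overview of the state of the art

MARINA (Gorbunov et al., 2021) with independent sparsifiers sends $O(\frac{dL}{\sqrt n}\frac\Delta\varepsilon)$ numbers per worker when $d\ge n$. Szlendak et al. (2021) introduced the correlated Perm$K$ compressors and the *Hessian variance* $L_\pm^2$. With

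$$D_i(x,y):=\nabla f_i(x)-\nabla f_i(y)-\nabla f(x)+\nabla f(y),$$

this is the least constant such that $\frac1n\sum_i\|D_i(x,y)\|^2\le L_\pm^2\|x-y\|^2$ for all $x,y$. They obtained the complexity

$$O\Big(\Big(\frac{dL_-}{n}+\frac{dL_\pm}{\sqrt n}\Big)\frac\Delta\varepsilon\Big).\tag{2}$$

Related conditions underlie correlated quantization (Panferov et al., 2024) and proximal methods with client sampling (Khaled and Jin, 2023). Gruntkowska et al. (2024) and Begunov and Tyurin (2026) also reduce the server's communication. They need a further structural constant $L_A$ to be small, which can fail even for identical workers.

These conditions are uniform in $x$, and shuffling does not in general provide them. Under additional regularity, uniform concentration bounds the deviation of the local Hessians by $\tilde O(L\sqrt{d/m})$ (Zhang and Xiao, 2015), which says nothing when $d\ge m$. Hendrikx et al. (2020) remove the dimension for linear models on a bounded domain. They also identify the general obstacle, in their Section 4.2: concentration at a fixed point cannot be applied at the iterates, because the iterates depend on the local sample.

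The lower bounds of Huang et al. (2022) and Tyurin (2025) concern zero-respecting methods with prescribed compressors. We know of no matching bounds on the bit complexity of (1) under Assumption 3.

### 1.3 Summary of contributions

**(a) Lossless compression.** We design a protocol, POLL, with which the workers compute *exactly* a randomized rounding of the average gradient. The iterates therefore carry no information about the split, and similarity is needed only at fixed points. This removes the obstacle above for any update rule with bounded steps that tolerates a small gradient error (Theorem 1).

**(b) From $d/\sqrt n$ to $d/\sqrt N$.** Under Assumptions 1–3 we obtain the rates in Table 1 (Theorem 2). We gain a factor $\sqrt m$ over the previous worst-case guarantees, in both directions of communication. When $m\gg n$ and $L_-\asymp L$, the new rate is better than (2) even with $L_\pm=0$. We also treat heterogeneous stratified splits and Polyak–Łojasiewicz functions.

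**(c) Matching lower bounds.** Neither rate can be improved by more than logarithmic factors, even if communication in the other direction is free (Theorem 3).

**Table 1.** Communication in units of $\Delta/\varepsilon$, for $d\ge N$ and $L_-\asymp L$. Logarithms and the initial cost $d$ are omitted. Under Assumptions 1–3, both $L_\pm$ and $L_A$ can be of order $L$.

| Method | Sent by each worker | Received by each worker |
|---|---|---|
| Gradient descent | $dL$ | $dL$ |
| MARINA, Rand$K$ | $dL/\sqrt n$ | uncompressed |
| MARINA, Perm$K$ | $dL/n+dL_\pm/\sqrt n$ | uncompressed |
| M3 (Gruntkowska et al., 2024) | $dL/n^{1/3}+dL_A$ | $dL/n^{1/3}+dL_A$ |
| **POLL (Theorem 2)** | $dL/\sqrt N$ | $dL/\sqrt m$ |
| **Lower bound (Theorem 3)** | $dL/\sqrt N$ | $dL/\sqrt m$ |

## 2 Beyond Uniform Similarity: Random Splits

### 2.1 Hessian variance can be large for every split

**Example 1.** Let $d\ge N+1$, let $n$ be even, and let $\phi_j(x)=\frac L2\cos(x_j+x_{N+1})$. Then Assumption 2 holds, and $L_\pm\ge L/2$ for every partition.

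To see this, put $x_{N+1}=0$ and $x_j=\pi i$ for $j\in S_i$. At this point the second derivative of $f_i$ in coordinate $N+1$ is $(-1)^{i+1}L/2$, and that of $f$ is zero.

The bad point in this example encodes the partition. A method that is independent of the partition is unlikely to visit such a point.

### 2.2 VW inequality: similarity at fixed points

For a random vector $X$, let $\|X\|_{\psi_2}:=\inf\{s>0:\mathrm E\exp(\|X\|^2/s^2)\le2\}$ be its sub-Gaussian norm. A *random split* of a fixed function $f$ is a random tuple of differentiable functions $(f_1,\dots,f_n)$ whose average is $f$.

**Definition 1 (VW inequality).** A random split belongs to $\mathbb S(V,W)$ if, for all deterministic $x,y\in\mathbb R^d$, $A\subseteq[n]$ and $i\in[n]$,

$$\Big\|\frac1n\sum_{l\in A}D_l(x,y)\Big\|_{\psi_2}\le V\|x-y\|,\qquad\|D_i(x,y)\|_{\psi_2}\le W\|x-y\|.$$

The constant $V$ will govern what the workers send, and $W$ what the server broadcasts. The first inequality implies the second with $W=nV$. We therefore replace $W$ by $\min\{W,nV\}$ whenever we run the protocol.

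To model heterogeneous workers, we also consider *stratified splits*. The losses are divided into fixed classes, such as labels. Each worker receives a prescribed number of losses from each class, $m$ in total, and each class is dealt uniformly and independently. The workers are then renumbered by a uniformly random permutation, which the shared seed provides for free. Let $\bar L_\pm^2$ be the Hessian variance of the *expected* local functions $\mathrm Ef_1,\dots,\mathrm Ef_n$ before renumbering.

**Lemma 1.** *Let Assumption 2 hold.*

*(a) The uniform split belongs to $\mathbb S\big(\sqrt2L/\sqrt N,\ 4L/\sqrt m\big)$.*

*(b) A stratified split belongs to $\mathbb S(V,nV)$ with $V=\sqrt2\,\big(\bar L_\pm/\sqrt n+L/\sqrt N\big)$.*

## 3 Lossless Compression by Polling

Lemma 1 cannot be inserted into the analysis of MARINA. The error of a compressor depends on the local gradients, and so do all later iterates. We instead fix a centralized method first, and then ask how cheaply the workers can reproduce it.

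### 3.1 A centralized method that does not see the split

Fix a number of iterations $T$, a step bound $\gamma$ and an accuracy $\eta$. Put

$$\ell:=2+\lfloor\log_2T\rfloor,\qquad h:=\frac{2\eta}{\ell\sqrt d}.$$

Let $H$ be an orthogonal matrix with entries of magnitude at most $\sqrt{2/d}$, for instance the discrete Hartley transform. For each $t$, let $U_t$ be $H$ times a diagonal matrix of independent random signs, and let $\xi^t$ be uniform on $[0,1)^d$. All these choices are independent. Define the rounding

$$\mathcal R_t(a):=h\,U_t^\top\Big(\big\lfloor U_ta/h+\xi^t\big\rfloor+\tfrac12\mathbf 1-\xi^t\Big).$$

It always satisfies $\|\mathcal R_t(a)-a\|\le h\sqrt d/2=\eta/\ell$.

For $t\ge1$, let $t'$ be obtained from $t$ by setting its lowest nonzero binary digit to zero. For $0\le t<T$, the centralized method computes

$$g^0=\mathcal R_0(\nabla f(x^0)),\qquad g^t=g^{t'}+\mathcal R_t\big(\nabla f(x^t)-\nabla f(x^{t'})\big),\qquad x^{t+1}=\mathcal A_t(g^0,\dots,g^t).\tag{3}$$

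Here $\mathcal A_t$ is any update rule with $\|x^{t+1}-x^t\|\le\gamma$.

The chain $t,t',t'',\dots,0$ has at most $\ell$ members, and $t-t'=2^k$ for at most $T/2^k$ values of $t$. Consequently,

$$\|g^t-\nabla f(x^t)\|\le\eta\quad\text{for all }t<T,\qquad\sum_{t=1}^{T-1}(t-t')\le\ell T.\tag{4}$$

### 3.2 POLL: computing the rounding exactly

Let $G\ge\|\nabla f(x^0)\|$ and $\delta\in(0,1)$. Set

$$\Lambda:=\ln\Big(\frac{32ndT}{\delta}\Big(1+\frac{G+(L_-+V)\gamma T}{\eta}\Big)\Big),\qquad\theta:=\frac{\delta}{32dT},$$

$$R_t:=nV\,\frac{\Lambda\ell\gamma(t-t')}{\eta},\qquad r_t:=W\,\frac{\Lambda\ell\gamma(t-t')}{\eta}\le R_t.$$

Every worker keeps its own copy of the iterates. Fix $t\ge1$ and a coordinate $k$. Worker $i$ can compute

$$\nu_i:=\big(U_t(\nabla f_i(x^t)-\nabla f_i(x^{t'}))\big)_k/h+\xi_k^t.$$

To execute (3), it needs the integer $\lfloor\bar\nu\rfloor$, where $\bar\nu:=\frac1n\sum_i\nu_i$. Write $\operatorname{mar}(\nu)$ for the distance from $\nu$ to the nearest integer, which we call its *margin*.

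**Algorithm 1 (POLL, iteration $t\ge1$, all coordinates $k$ in parallel).**

1. Order the workers cyclically, starting from a uniformly random worker chosen independently for each $(t,k)$.
2. If the value of the first worker has margin greater than $2r_t$, nothing is sent about $k$, and every worker $i$ uses $\lfloor\nu_i\rfloor$.
3. Otherwise the first worker announces $k$. For $p=1,2,4,\dots$, and finally $p=n$:
   - The server collects the values of the first $p$ workers to precision $\theta$, each value being sent once, and computes their average $\hat\nu_p$.
   - If $\operatorname{mar}(\hat\nu_p)>R_t/p+\theta$ or $p=n$, it stops polling and broadcasts $\lfloor\hat\nu_p\rfloor$, which all workers use.

At $t=0$, all workers report all coordinates, as detailed in Appendix A.2. A party that reaches the bit budget of the next theorem stops transmitting, so the budgets hold surely.

**Theorem 1.** *Let $\nabla f$ be $L_-$-Lipschitz and let the split belong to $\mathbb S(V,W)$. With probability at least $1-\delta$, every worker running POLL obtains exactly the iterates $x^0,\dots,x^T$ of (3). Each worker computes one gradient of $f_i$ per iteration and sends*

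$$O\Big(\Lambda d+\Lambda^2T+\Lambda^5\,dV\,\frac{\gamma T}{\eta}\Big)$$

*bits in total. The server broadcasts $O\big(\Lambda d+\Lambda^2T+\Lambda^4dW\gamma T/\eta\big)$ bits.*

The proof bounds the loads of all workers in each iteration. The same estimate therefore holds if every iteration is charged for its busiest worker.

### 3.3 Why exactness is cheap

The margin of $\bar\nu$ is uniformly distributed, and $q$ workers determine $\bar\nu$ to within $R_t/q$. Thus the $q$-th worker is needed with probability $O(R_t/q)$, and a coordinate costs $O(R_t\log n)$ messages on average. This cost is *linear* in the distance travelled since iteration $t'$. All $\log T$ dyadic scales in (3) therefore have the same cost bound, while only $O(\log T)$ rounding errors ever accumulate.

The ingredients have precedents. Saks and Zhou (1999) use randomly shifted rounding to make a result independent of random bits, so that the bits can be reused. Impagliazzo et al. (2022) use it for replicable learning, and Hopkins et al. (2024) study sequential tests against a random threshold. Srivastava et al. (2024) record near-threshold rounding decisions to reproduce training runs across hardware. The dyadic decomposition is the binary mechanism of Dwork et al. (2010) and Chan et al. (2011); Asi et al. (2021) use such a tree for gradient differences. Random rotation before quantization appears in Suresh et al. (2017). Giving each coordinate to a random first worker follows the idea of Perm$K$.

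## 4 Improved Communication Complexity

We apply Theorem 1 to normalized gradient descent, with

$$\eta=\frac{\sqrt\varepsilon}{8},\qquad\gamma=\frac{2\eta}{L_-},\qquad T=\Big\lceil\frac{16L_-\Delta}{\varepsilon}\Big\rceil,\qquad G=\sqrt{2L_-\Delta}.$$

The rule sets $x^{t+1}=x^t-\gamma g^t/\|g^t\|$ until the first $t$ with $\|g^t\|\le4\eta$, and stays at $x^t$ from then on.

**Theorem 2.** *Let Assumption 1 hold and let the split belong to $\mathbb S(V,W)$. After $O(L_-\Delta/\varepsilon)$ iterations of POLL, with probability at least $1-\delta$, the server obtains a point $\hat x$ with $\|\nabla f(\hat x)\|^2\le\varepsilon$. Each worker sends $\tilde O\big(d+(L_-+dV)\Delta/\varepsilon\big)$ bits, and the server broadcasts $\tilde O\big(d+(L_-+dW)\Delta/\varepsilon\big)$ bits. In particular, under Assumptions 1–3 these costs are*

$$\tilde O\Big(d+\Big(1+\frac d{\sqrt N}\Big)\frac{L\Delta}\varepsilon\Big)\qquad\text{and}\qquad\tilde O\Big(d+\Big(1+\frac d{\sqrt m}\Big)\frac{L\Delta}\varepsilon\Big).$$

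*The same bounds suffice for $\mathrm E\|\nabla f(\hat x)\|^2\le\varepsilon$.*

**Shuffled data.** The bound for one worker does not depend on $n$, apart from logarithms. *Each worker sends only as much as it would under MARINA with one worker for every data point.* The number of iterations is that of gradient descent.

**Heterogeneous data.** For a stratified split, the leading term per worker is

$$\Big(\frac{d\bar L_\pm}{\sqrt n}+\frac{dL}{\sqrt N}\Big)\frac\Delta\varepsilon.$$

Only the systematic differences between workers are charged at the rate $d/\sqrt n$. Sampling fluctuations are charged at the rate $d/\sqrt N$.

Linear convergence under the Polyak–Łojasiewicz condition is treated in Appendix B.

## 5 Matching Lower Bounds

**Definition 2 (First-order protocol).** The protocol proceeds in rounds. In each round the server broadcasts a message, and the broadcasts so far determine which workers respond. Each responding worker $i$ adaptively queries values and gradients of the losses $\phi_j$, $j\in S_i$, at arbitrary points, and then sends a message. Eventually the server outputs $\hat x$. Messages are self-delimiting bit strings. The actions of a party are arbitrary measurable functions of the seed, the split, its own oracle answers and the messages it has received.

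There is no span or zero-respecting condition, no restriction on the compressors, and no limit on the number of rounds.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Consider a first-order protocol in which each worker makes at most $Q\ge1$ queries. Suppose that under Assumption 3, for all losses satisfying Assumptions 1 and 2 with $L_-=L$, it achieves $\|\nabla f(\hat x)\|^2\le\varepsilon$ with probability at least $1/2$. Let $\tau\in\{\sqrt N,\sqrt m\}$ and $\kappa:=L\Delta/(\tau\varepsilon)$, and assume*

$$\kappa\ge C,\qquad d\ge C\kappa\ln(NQ\kappa).$$

*(a) If $\tau=\sqrt N$, then on some run the workers together send at least $\displaystyle c\,n\,\frac{d}{\sqrt N}\frac{L\Delta}{\varepsilon}$ bits.*

*(b) If $\tau=\sqrt m$, then on some run the server broadcasts at least $\displaystyle c\,\frac{d}{\sqrt m}\frac{L\Delta}{\varepsilon}$ bits.*

The query budget may be exponential in $d/\kappa$, so extensive local computation does not help. If also $d\ge\tau$, Theorems 2 and 3 match up to logarithmic factors. If $d\ge\tau$ and $\kappa<C$, the corresponding upper bound is $\tilde O(d)$, the cost of one uncompressed round.

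The shuffle is necessary for the gain. Apply Theorem 3 with one loss per worker, and then give each worker $m$ copies of its loss. This adversarial split forces the rates $d/\sqrt n$ and $d$. *In high dimension and at high accuracy, one shuffle therefore saves a factor $\tilde\Theta(\sqrt m)$ in each direction.*

Our results concern bits, not latency: POLL uses $O(\log n)$ exchanges per iteration. Like basic MARINA, it computes full local gradients. We have not optimized the logarithms or tested the method experimentally.

# Appendix

## A Missing Proofs

### A.1 Proof of Lemma 1

We use three facts from Joag-Dev and Proschan (1983). The membership indicators of a uniformly random subset of fixed size are negatively associated. A union of independent negatively associated families is negatively associated. For such a family $(I_j)$, we have $\mathrm E\prod_j\varphi_j(I_j)\le\prod_j\mathrm E\varphi_j(I_j)$ whenever the $\varphi_j$ are nonnegative and all monotone in the same direction.

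**Lemma 2.** *Let $(I_j)$ be negatively associated indicators, let $z_j$ be fixed vectors, and put $X=\sum_j(I_j-\mathrm EI_j)z_j$. Then $\|X\|_{\psi_2}^2\le2\sum_j\|z_j\|^2$.*

*Proof.* Fix $u$, and split $\langle u,X\rangle=X_++X_-$ according to the signs of $\langle u,z_j\rangle$. The Cauchy–Schwarz inequality, negative association and Hoeffding's lemma give

$$\mathrm Ee^{\langle u,X\rangle}\le\big(\mathrm Ee^{2X_+}\,\mathrm Ee^{2X_-}\big)^{1/2}\le\exp\Big(\frac14\sum_j\langle u,z_j\rangle^2\Big).$$

Assume $s^2:=\sum_j\|z_j\|^2>0$, and let $\Sigma:=s^{-2}\sum_jz_jz_j^\top$, which has trace one. For an independent standard Gaussian vector $g$,

$$\mathrm Ee^{\|X\|^2/(2s^2)}=\mathrm Ee^{\langle g,X\rangle/s}\le\mathrm Ee^{g^\top\Sigma g/4}=\det(I-\Sigma/2)^{-1/2}\le\sqrt2.\qquad\square$$

Now fix $x,y$ and put $z_j:=\nabla\phi_j(x)-\nabla\phi_j(y)$, so that $\|z_j\|\le L\|x-y\|$. For a fixed set $A$ of workers, let $I_j$ indicate that $j\in\bigcup_{i\in A}S_i$. For both kinds of split, before any renumbering, Lemma 2 gives

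$$\Big\|\frac1n\sum_{i\in A}(D_i-\mathrm ED_i)\Big\|_{\psi_2}=\Big\|\frac1N\sum_j(I_j-\mathrm EI_j)z_j\Big\|_{\psi_2}\le\frac{\sqrt2L}{\sqrt N}\|x-y\|.\tag{5}$$

**(a)** Here $\mathrm ED_i=0$, so (5) gives the value of $V$. For $i\ne l$,

$$D_i-D_l=\frac2m\sum_{j\in S_i\cup S_l}\big(\mathbf 1_{\{j\in S_i\}}-\tfrac12\big)z_j.$$

Given $S_i\cup S_l$, the shard $S_i$ is a uniformly random half of it. Lemma 2 therefore gives $\|D_i-D_l\|_{\psi_2}\le4L\|x-y\|/\sqrt m$. Since $D_i=\frac1n\sum_l(D_i-D_l)$, the triangle inequality gives the value of $W$.

**(b)** A fixed set of new labels corresponds to a uniformly random set $A$ of old labels, of the same size and independent of the shards. Bound (5) holds conditionally on $A$. Since $\sum_i\mathrm ED_i=0$, the remaining term is

$$\frac1n\sum_{i\in A}\mathrm ED_i=\frac1n\sum_i\big(\mathbf 1_{\{i\in A\}}-|A|/n\big)\mathrm ED_i.$$

We have $\sum_i\|\mathrm ED_i\|^2\le n\bar L_\pm^2\|x-y\|^2$, so Lemma 2 bounds its sub-Gaussian norm by $\sqrt{2/n}\,\bar L_\pm\|x-y\|$. Adding the two bounds finishes the proof. $\square$

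### A.2 Proof of Theorem 1

Throughout, $x^t$ denotes the iterate of the *centralized* method (3), and the values $\nu_i$ are defined from these iterates. For $t=0$, put $\nu_i:=(U_0\nabla f_i(x^0))_k/h+\xi^0_k$.

The sequence $x^0,\dots,x^t$ is a function of $f$ and $(U_s,\xi^s)_{s<t}$. Hence this sequence, the split, $U_t$, $\xi^t$ and the polling orders are mutually independent.

**Step 1: concentration.** Let $\mathcal E_1$ be the event that, for all $t\ge1$, all $k$, all $i$ and all initial segments $A$ of the polling order,

$$\Big|\sum_{l\in A}(\nu_l-\bar\nu)\Big|\le R_t,\qquad|\nu_i-\bar\nu|\le r_t.$$

Condition on $x^0,\dots,x^t$ and the order, and put $X=\sum_{l\in A}D_l(x^t,x^{t'})$. By Definition 1,

$$\|X\|\le nV\gamma(t-t')\sqrt\Lambda$$

except with probability $2e^{-\Lambda}$. Given $X$, the number $(U_tX)_k$ is a Rademacher sum with variance at most $2\|X\|^2/d$. By Hoeffding's inequality, $|(U_tX)_k|\le2\|X\|\sqrt{\Lambda/d}$ except with probability $2e^{-\Lambda}$. Dividing by $h$ gives the bound $R_t$.

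The same argument with $W$ gives the bound $r_t$. A union bound yields $\Pr(\mathcal E_1^c)\le8ndTe^{-\Lambda}\le\delta/4$.

**Step 2: margins.** Given $x^0,\dots,x^t$, the split and $U_t$, the $d$ margins $\operatorname{mar}(\bar\nu)$ at iteration $t$ are independent and uniform on $[0,1/2]$. Let $\mathcal E_2$ be the event that all of them exceed $4\theta$, for all $0\le t<T$. Then $\Pr(\mathcal E_2^c)\le8\theta dT=\delta/4$.

For $t\ge1$, let $q_{ik}$ be the position of worker $i$ in the order for coordinate $k$. These positions are uniform on $[n]$ and independent over $k$. Define

$$B_{t,i}:=\#\{k:\operatorname{mar}(\bar\nu)\le8R_t/q_{ik}\},\qquad B_t:=\#\{k:\operatorname{mar}(\bar\nu)\le3r_t\}.$$

Both counts are binomial, with

$$\mathrm EB_{t,i}\le\frac{16dR_t(1+\ln n)}{n},\qquad\mathrm EB_t\le6dr_t.$$

A binomial variable $B$ satisfies $\mathrm Ee^B\le e^{2\mathrm EB}$, and hence $\Pr(B>2\mathrm EB+\Lambda)\le e^{-\Lambda}$. Let $\mathcal E_3$ be the event that every one of these counts is at most twice its mean plus $\Lambda$. Then $\Pr(\mathcal E_3^c)\le(n+1)Te^{-\Lambda}\le\delta/4$.

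From now on, assume that $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ holds.

**Step 3: exactness.** At $t=0$, each worker sends $\lfloor\nu_i/\theta\rfloor$ modulo a public integer, for every coordinate. The sum of these integers has magnitude at most $n((G/h+1)/\theta+1)$. A modulus with $O(\Lambda)$ bits therefore lets the server recover the sum, and thus $\bar\nu$ to within $\theta$. By $\mathcal E_2$ it finds $\lfloor\bar\nu\rfloor$, which it broadcasts.

Suppose that all workers have reproduced (3) up to $x^t$, where $t\ge1$. Each coordinate falls into one of three cases.

- If it is not announced, then $\bar\nu$ and all $\nu_i$ lie within $2r_t$ of the first worker's value. They all have the same integer part.
- If polling stops at $p<n$, then $|\hat\nu_p-\bar\nu|\le R_t/p+\theta<\operatorname{mar}(\hat\nu_p)$.
- If polling reaches $n$, then $|\hat\nu_n-\bar\nu|\le\theta<\operatorname{mar}(\bar\nu)$.

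In each case every worker uses $\lfloor\bar\nu\rfloor$. All workers thus obtain $g^t$ and $x^{t+1}$, which completes the induction.

**Step 4: cost.** An announced coordinate has $\operatorname{mar}(\bar\nu)\le3r_t$, so at most $B_t$ coordinates are announced.

If polling continues past $p$, then $\operatorname{mar}(\bar\nu)\le2R_t/p+2\theta$. By $\mathcal E_2$, this implies $\operatorname{mar}(\bar\nu)\le4R_t/p$. The worker in position $q\ge2$ speaks only if polling continues past some $p\ge q/2$, and hence only if $\operatorname{mar}(\bar\nu)\le8R_t/q$. The last condition is also necessary for $q=1$, because $r_t\le R_t$. Worker $i$ therefore sends at most $B_{t,i}$ values at iteration $t$.

Since $|\nu_i|\le1+L_-\gamma T/h+r_t$, a value together with its index fits in a fixed format of $O(\Lambda)$ bits. Each worker also sends the number of its announcements. The server sends the list of announced coordinates, one continuation bit per open coordinate and polling stage, and the final integers. This takes $O(\Lambda(1+B_t))$ bits.

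By (4) and $\ell+\ln n=O(\Lambda)$,

$$\sum_t\max_iB_{t,i}=O\Big(\Lambda T+\Lambda^4dV\frac{\gamma T}\eta\Big),\qquad\sum_tB_t=O\Big(\Lambda T+\Lambda^3dW\frac{\gamma T}\eta\Big).$$

Multiplying by $O(\Lambda)$ and adding $O(\Lambda d)$ for $t=0$ gives the stated budgets. In particular, no party is cut off on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$. $\square$

### A.3 Proof of Theorem 2

Assumption 1 implies $\|\nabla f(x^0)\|\le G$. Whenever the centralized method moves, (4) gives $\langle\nabla f(x^t),g^t/\|g^t\|\rangle\ge\|g^t\|-\eta>3\eta$. By smoothness,

$$f(x^t)-f(x^{t+1})>3\eta\gamma-\frac{L_-\gamma^2}2=\frac{\varepsilon}{16L_-}.$$

If the method moved $T$ times, $f$ would decrease by more than $\Delta$. Hence it stops, and $\|\nabla f(x^T)\|\le5\eta$.

By Theorem 1, all workers know $x^T$ with probability at least $1-\delta$. One of them sends $x^T-x^0$, a vector of norm at most $\gamma T$, to accuracy $\eta/L_-=\gamma/2$. This takes $O(d\Lambda)$ bits. The server projects the resulting point onto the ball of radius $\gamma T$ around $x^0$ and outputs it. Then $\|\nabla f(\hat x)\|^2\le36\eta^2=9\varepsilon/16$. If the protocol is cut off, the server outputs $x^0$.

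The bit bounds follow from Theorem 1, the inequality $\gamma T/\eta\le34\Delta/\varepsilon$, and Lemma 1(a).

Finally, on every run $\|\nabla f(\hat x)\|\le G+L_-\gamma T=O(T\sqrt\varepsilon)$. Taking $\delta$ to be a small multiple of $T^{-2}$ gives $\mathrm E\|\nabla f(\hat x)\|^2\le\varepsilon$. $\square$

## B Polyak–Łojasiewicz Analysis

**Corollary 1.** *Let Assumption 1 hold and let the split belong to $\mathbb S(V,W)$. Suppose that $\|\nabla f(x)\|^2\ge2\mu(f(x)-\inf f)$ for all $x$, where $0<\mu\le L_-$. For $0<\varepsilon<\Delta$, with probability at least $1-\delta$, restarted POLL finds $\hat x$ with $f(\hat x)-\inf f\le\varepsilon$. Each worker sends $\tilde O(d+(L_-+dV)/\mu)$ bits, and the server broadcasts $\tilde O(d+(L_-+dW)/\mu)$ bits.*

*Proof.* In stage $s=0,1,\dots$, apply Theorem 2 with a fresh seed, gap bound $\Delta_s=2^{-s}\Delta$ and target $\mu\Delta_s$. The last centralized iterate has gap at most $\Delta_s/2$. It is independent of the split, so Theorem 2 applies again when the next stage starts there. A union bound over $\lceil\log_2(\Delta/\varepsilon)\rceil$ stages finishes the proof. $\square$

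## C Proof of Theorem 3

We use a chain of hidden vectors, in the tradition of Carmon et al. (2020). Spreading a weak signal over all components also drives the finite-sum oracle bounds of Peng et al. (2026).

To charge $\Omega(d)$ bits for each link, we give each link two keys. A long key $v_t$ lives in a block that all links reuse, and each loss shows only a noisy copy of it. Finding $v_t$ reveals a short key $u_t$, which permanently opens the next link. Below, $O(\cdot)$ hides absolute constants only, and $x^0=0$.

### C.1 The random instance

Fix an integer $K\ge1$. Put $d_1=\lfloor d/2\rfloor$, $d_2=\lfloor d/(2K)\rfloor$ and $\rho=1/16$. Split $x$ into blocks $w\in\mathbb R^{d_1}$, $y_1,\dots,y_K\in\mathbb R^{d_2}$, and unused coordinates.

Independently, draw $u_t$ uniformly from the unit ball of $\mathbb R^{d_2}$, and draw $Z_{t,j}\sim\mathcal N(0,I/d_1)$, for $t\in[K]$ and $j\in[N]$. Put

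$$\bar Z_t:=\frac1N\sum_jZ_{t,j},\qquad v_t:=\sqrt N\,\bar Z_t,\qquad v_{t,j}:=v_t+\tau(Z_{t,j}-\bar Z_t).$$

The average of $v_{t,j}$ over $j$ is $v_t$. Call the draw *valid* if all $Z_{t,j}$ and all $v_t$ have norm at most $2$. In that case $\|v_{t,j}\|\le6\tau$. By Gaussian concentration, a draw is invalid with probability at most $K(N+1)e^{-d_1/2}$.

Fix smooth nonincreasing functions $\Psi,\Phi:[0,\infty)\to[0,1]$ such that

- $\Psi=1$ on $[0,\rho/2]$ and $\Psi=0$ on $[\rho,\infty)$;
- $\Phi$ is constant near $0$, $\Phi'\le-1$ on $[\rho/2,\rho]$, and $\Phi=0$ on $[2\rho,\infty)$.

Let $\sigma(z)=\zeta(\|z\|)z/\|z\|$, where $\zeta$ is smooth, $\zeta(s)=s$ on $[0,3]$, $0\le\zeta'\le1$, and $\zeta$ is constant on $[5,\infty)$. In every dimension, $\|\sigma\|\le5$, the Jacobian $\sigma'$ is symmetric with norm at most $1$, and the second derivative has norm $O(1)$.

With an absolute constant $M$ chosen below, define

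$$a_t:=\Psi(\|y_t-u_t\|),\qquad c_t:=a_1\cdots a_{t-1}(1-a_t),$$

$$\vartheta_{t,j}:=\langle v_{t,j},\sigma(w)\rangle+\Psi(\|w-v_t\|)\big(5+\langle u_t,\sigma(y_t)\rangle\big),$$

$$F_j(x):=\frac12\|x\|^2-M\sum_{t=1}^K\Phi(\|y_t-u_t\|)-\sum_{t=1}^Kc_t\vartheta_{t,j}.$$

The average $F:=\frac1N\sum_jF_j$ has the same form, with $v_t$ in place of $v_{t,j}$. We write $\vartheta_t$ for the average of $\vartheta_{t,j}$ over $j$.

**Lemma 3.** *There are absolute constants $M$ and $C_1\ge1$ such that, for every valid draw:*

*(i) each $\nabla F_j$ is $C_1\tau$-Lipschitz;*

*(ii) $F(0)-\inf F\le C_1K$;*

*(iii) if $\|\nabla F(x)\|<\rho/2$, then $\|y_K-u_K\|<\rho/2$.*

*Proof.* We first show that, for every unit direction $e$,

$$\sum_t|\partial_ec_t|=O(1),\qquad\sum_t|\partial_e^2c_t|=O(1).\tag{6}$$

It suffices to bound the two derivatives of $P=\sum_t\epsilon_tc_t$ for arbitrary fixed signs $\epsilon_t$. Let $A_s=\prod_{q<s}a_q$. For $l<s$, let $A_{l,s}$ be the same product without the factor $a_l$. The function $P$ is multilinear in $(a_1,\dots,a_K)$, and

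$$P=\sum_{t<s}\epsilon_tc_t+A_s\big((1-a_s)\epsilon_s+a_sP_s\big),$$

where $|P_s|\le1$ and $P_s$ depends only on $a_{s+1},\dots,a_K$. Thus $|\partial P/\partial a_s|\le2A_s$ and $|\partial^2P/\partial a_l\partial a_s|\le2A_{l,s}$.

Let $e_s$ be the part of $e$ in block $y_s$. The function $1-a_s$ is nonnegative and has a bounded Hessian, so

$$|\partial_ea_s|=O\big(\sqrt{1-a_s}\,\|e_s\|\big),\qquad|\partial_e^2a_s|=O(\|e_s\|^2).$$

Consider independent trials with success probabilities $a_s$. Summing over the position of the first failure, and of the first two failures, gives

$$\sum_sA_s(1-a_s)\le1,\qquad\sum_{l<s}A_{l,s}(1-a_l)(1-a_s)\le1.$$

Since $A_s,A_{l,s}\le1$ and $\sum_s\|e_s\|^2\le1$, the chain rule and the Cauchy–Schwarz inequality now give (6).

Each $\vartheta_{t,j}$ and its first two derivatives are $O(\tau)$. Also $c_t\ge0$ and $\sum_tc_t\le1$. By (6), the Hessian of $\sum_tc_t\vartheta_{t,j}$ has norm $O(\tau)$. Likewise, $\sum_tc_t\vartheta_t$ and its gradient are bounded by an absolute constant $C_0$. Set $M=C_0+3$. The sum of the $\Phi$ terms lies in $[0,K]$ and has a block-diagonal Hessian of norm $O(1)$. This proves (i) and (ii).

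For (iii), suppose that $\|\nabla F(x)\|<\rho/2$. If $\|y_t-u_t\|\in[\rho/2,\rho]$ for some $t$, then $\|\nabla_{y_t}F\|\ge M-2-C_0=1$, which is impossible. Hence, near $x$, each $a_t$ is identically $0$ or identically $1$.

Suppose that some $a_t$ is $0$, and take the first such $t$. Near $x$ we then have $\sum_sc_s\vartheta_s=\vartheta_t$, so

$$\nabla_wF=w-\sigma'(w)v_t+\lambda(w-v_t),$$

where $\lambda\ge0$, and $\lambda=0$ if $\|w-v_t\|\ge1$. If $\|w\|\ge3$, this vector has norm at least $1$. Therefore $\|w\|<3$, and the vector equals $(1+\lambda)(w-v_t)$. It follows that $\|w-v_t\|<\rho/2$, so $\Psi(\|w-v_t\|)=1$. Consequently,

$$\nabla_{y_t}F=y_t-\sigma'(y_t)u_t+\lambda'(y_t-u_t),$$

where $\lambda'\ge0$, and $\lambda'=0$ if $\|y_t-u_t\|\ge1$. The same argument gives $\|y_t-u_t\|<\rho/2$, contradicting $a_t=0$. Thus $\|y_t-u_t\|<\rho/2$ for every $t$. $\square$

Now set $\phi_j(x)=\alpha F_j(x/\beta)$, where

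$$\frac\alpha\beta=64\sqrt\varepsilon,\qquad\frac\alpha{\beta^2}=\frac{L}{C_1\tau},\qquad K=\Big\lfloor\frac{\kappa}{4096\,C_1^2}\Big\rfloor.$$

For large $C$ we have $K\ge1$ and $K\asymp\kappa$. Since $\alpha=4096\,C_1\tau\varepsilon/L$, every valid draw satisfies Assumptions 1 and 2. Moreover, $\|\nabla f(x)\|^2\le\varepsilon$ implies $\|\nabla F(x/\beta)\|\le\rho/4$. We may therefore work with the $F_j$. By Lemma 3(iii), a successful output must satisfy $\|y_K-u_K\|<\rho/2$.

### C.2 An auxiliary execution

Fix the split and the seed, including any private randomness. The estimates below hold for each such choice. Within a round, let the responding workers act one after another.

The *counted bits* are the workers' bits in case (a), and the server's bits in case (b). Put $b=(n-1)d_1$ in case (a), and $b=d_1$ in case (b). *Phase $t$* is the part of a run during which the number of counted bits already sent lies in $[(t-1)b,tb)$.

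Define

$$F_j^{(t)}:=\frac12\|x\|^2-M\sum_{s<t}\Phi(\|y_s-u_s\|)-\sum_{s<t}c_s\vartheta_{s,j}-a_1\cdots a_{t-1}\langle v_{t,j},\sigma(w)\rangle.$$

This function depends only on $v_{t,j}$ and on the random variables of the links $s<t$. It agrees with $F_j$ on the open set

$$O_t:=\{x:\ \|w-v_t\|>\rho,\ \text{ and }\|y_s-u_s\|>2\rho\text{ for all }s\ge t\}.$$

In the *auxiliary execution*, queries in phase $t$ are answered using $F_j^{(t)}$. We stop it after phase $K$, and allow each worker at most $Q$ queries. If every query in each phase $t$ lies in $O_t$, this execution coincides with the true one for $K$ phases.

Through phase $s$, the auxiliary execution is independent of $u_s$. A fixed point is within $2\rho$ of $u_s$ with probability at most $8^{-d_2}$. Hence, except with probability

$$K(nQ+1)8^{-d_2},\tag{7}$$

all queries satisfy the conditions on the blocks $y_s$ in the definition of $O_t$, and the output, if there is one, satisfies $\|y_K-u_K\|>2\rho$.

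### C.3 Each long key costs a full phase

For a random vector $Y$ with a density, let $\mathsf M(Y)$ be the essential supremum of that density. We use the following theorem of Bobkov and Chistyakov (2014): for independent random vectors $Y_1,\dots,Y_k$ in $\mathbb R^{d_1}$ with bounded densities,

$$\mathsf M(Y_1+\dots+Y_k)^{-2/d_1}\ge\frac1e\sum_{l=1}^k\mathsf M(Y_l)^{-2/d_1}.\tag{8}$$

We also use that a ball of radius $\rho$ in $\mathbb R^{d_1}$ has volume at most $(2\pi e\rho^2/d_1)^{d_1/2}$.

**Lemma 4.** *In both cases, the probability that some query in phase $t$ of the auxiliary execution satisfies $\|w-v_t\|\le\rho$ is at most $nQ2^{-d_1}$.*

*Proof.* Condition on the random variables of the links $s<t$. This fixes the state of all parties at the start of the phase. During the phase, the oracle of worker $i$ depends only on $X_i:=(v_{t,j})_{j\in S_i}$.

**Case (a).** Here $v_{t,j}=\sqrt NZ_{t,j}$, so the $X_i$ are independent. Moreover, $v_t=\sum_iY_i$, where

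$$Y_i:=N^{-1/2}\sum_{j\in S_i}Z_{t,j}\sim\mathcal N\big(0,I/(nd_1)\big)$$

is a function of $X_i$.

Let $\omega$ be the string of bits sent by the workers during the phase. It determines the server's actions. The possible strings form a prefix-free set and have length at most $b$, so there are at most $2^b$ of them.

Each bit is a function of the earlier bits and of its sender's $X_i$. The event that a given $\omega$ occurs therefore has the form $\bigcap_i\{X_i\in E_i\}$. Let $p_i=\Pr(X_i\in E_i)$ and $p_\omega=\prod_ip_i$, and consider only strings with $p_\omega>0$.

Given $\omega$, the $X_i$ remain independent, and $\mathsf M(Y_i)\le(nd_1/2\pi)^{d_1/2}/p_i$. By (8) and the AM–GM inequality, the conditional law satisfies

$$\mathsf M\Big(\sum_{l\ne i}Y_l\Big)^{-2/d_1}\ge\frac{2\pi}{end_1}\sum_{l\ne i}p_l^{2/d_1}\ge\frac{\pi}{ed_1}\,p_\omega^{2/(d_1(n-1))}.$$

Given $\omega$ and $X_i$, both $Y_i$ and all queries of worker $i$ in the phase are fixed. Each such query therefore has $\|w-v_t\|\le\rho$ with conditional probability at most

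$$(2e^2\rho^2)^{d_1/2}\,p_\omega^{-1/(n-1)}\le4^{-d_1}p_\omega^{-1/(n-1)}.$$

Sum over workers, queries and strings. By Hölder's inequality, the total is at most

$$nQ\,4^{-d_1}\sum_\omega p_\omega^{1-1/(n-1)}\le nQ\,4^{-d_1}2^{b/(n-1)}=nQ\,2^{-d_1}.$$

**Case (b).** The vector $v_t\sim\mathcal N(0,I/d_1)$ is independent of the differences $Z_{t,j}-\bar Z_t$. The mean of the vectors in $X_i$ equals $v_t$ plus independent Gaussian noise with covariance $(1-1/n)I/d_1$. Their deviations from this mean are independent of the pair consisting of the mean and $v_t$. Given $X_i$, the vector $v_t$ is thus Gaussian with covariance

$$\frac{1-1/n}{2-1/n}\,\frac I{d_1}\succeq\frac{I}{3d_1}.$$

Any point determined by $X_i$ is therefore within $\rho$ of $v_t$ with probability at most $(3e\rho^2)^{d_1/2}\le4^{-d_1}$.

For each of the $2^b$ strings of length $b$, list the queries, at most $Q$ in number, that worker $i$ would make in the phase if that string were broadcast. These lists depend only on $X_i$, and together they contain its actual queries. A union bound gives $nQ\,2^b4^{-d_1}=nQ\,2^{-d_1}$. $\square$

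### C.4 Conclusion of the proof

Suppose that the protocol always uses fewer than $Kb$ counted bits on valid instances. Outside the exceptional events of (7) and Lemma 4, the true execution on a valid instance then coincides with the auxiliary one until it ends. Its output satisfies $\|y_K-u_K\|>2\rho$, so it fails. Therefore

$$\Pr(\text{the draw is valid and the protocol succeeds})\le K(nQ+1)8^{-d_2}+KnQ\,2^{-d_1}.$$

If $d\ge C\kappa\ln(NQ\kappa)$ with $C$ large enough, the right-hand side is at most $1/4$, and the draw is valid with probability at least $3/4$. Both estimates survive averaging over the split and the seed. But the protocol succeeds with probability at least $1/2$ on every valid instance, so the left-hand side is at least $3/8$. This is a contradiction.

Some run thus uses at least $Kb$ counted bits. This is $\Omega(nd\kappa)$ in case (a) and $\Omega(d\kappa)$ in case (b). $\square$
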